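# Gain Limits of Inertial Saddle Point Dynamics for Resource Allocation: Two Curvature Levels Versus Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The accelerated saddle point dynamics of Lin, Wang, Li and Yu allocates resources through a multiplier with inertia, and converges when its coupling gain $a$ is small enough. We ask how the admissible gain depends on the curvatures of the individual agents. Let agent $i$ have a $\mu_i$-strongly convex cost with Lipschitz gradient and a block $B_i$ in an equality constraint of full row rank. Let $\Gamma$ be the largest eigenvalue of $a^2\sum_iB_iB_i^\top/(\mu_i+\mu_i^2)$. For quadratic costs and instantaneous consensus, $\Gamma<1$ guarantees convergence, and the constant 1 is sharp. We prove that this criterion remains valid for nonquadratic costs if the $\mu_i$ take at most two values. It fails for three values. Three agents sharing sufficiently many resources can oscillate periodically with $\Gamma$ arbitrarily close to $8/9$, although the Jacobian is Hurwitz everywhere. For arbitrary moduli, $\Gamma<3/4$ suffices. The nonquadratic guarantees and the oscillations carry over to the distributed algorithm on connected undirected graphs when consensus is sufficiently fast.**

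***Index Terms*—Distributed resource allocation, heterogeneous agents, inertial saddle point dynamics, Kalman conjecture, periodic orbit.**

## I. Introduction

### A. Motivation and Related Works

In price-based resource allocation, each agent adjusts its decision using a private cost and a common multiplier, while the multiplier responds to the total imbalance. For smooth strongly convex costs and constraints of full row rank, the ordinary primal-dual flow converges exponentially at every gain [2]. Related guarantees are available through dissipativity [3], passive dual updates [4] and PID dual updates [5]. Inertial primal-dual systems usually obtain convergence by adding extrapolation terms; see [6] and its references.

Lin *et al.* [1] proposed a distributed algorithm in which only the multiplier has inertia and no extrapolation is used. Its dual block has relative degree two and is not passive, so the coupling gain must be limited. Their theorems assume a sufficiently small gain, and the smallness conditions in their proof involve the smoothness of the total cost. The theory of low-gain integral control [7] also works with sufficiently small gains. Neither identifies how much of the admissible gain each agent uses up.

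It is natural to find this out for quadratic costs and apply the answer to all costs with the same curvature bounds. Whether this is legitimate is a question of Kalman type. With one scalar nonlinearity, linear tests are valid up to order three [8] and for certain systems without zeros [9], but not in general [10]. These results do not cover the present system, which has arbitrarily many multivariable nonlinearities. We show that the answer depends on the number of distinct curvature bounds.

Our proofs use several existing ideas. Differentiating a slope-restricted nonlinearity to obtain a stability inequality is classical; see [11]. Certifying heterogeneous agents against one common inequality is in the spirit of [12]. Rotating trajectories and convex interpolation have been used to construct heavy-ball cycles [13], [14], and [13] also smooths its examples by convolution.

### B. Contributions

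1) We derive the criterion $\Gamma<1$ for quadratic costs (Theorem 3). We prove that it gives global convergence for all smooth strongly convex costs with at most two distinct moduli (Theorem 1). The numbers of agents and resources are arbitrary.

2) We show that "two" cannot be replaced by "three" (Theorem 4). The loss is bounded, since $\Gamma<3/4$ suffices for all moduli. With three or more moduli, the best universal constant thus lies in $[3/4,8/9]$.

3) We extend the nonquadratic guarantees to the full two-time-scale algorithm (Theorem 2). Neither the gain bound nor the required time-scale separation depends on the Lipschitz constants of the gradients.

## II. Preliminaries

### A. Notations and Definitions

The Euclidean and spectral norms are denoted by $|\cdot|$, and the norm of $L^2(0,T)$ by $\|\cdot\|$. The imaginary unit is $\mathrm j$. A prime denotes differentiation with respect to $\tau=t^2/2$. Thus $dX/dt=tF(X)$ and $X'=F(X)$ describe the same trajectories.

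*Definition 1* [1]: The origin is *hyper-exponentially stable* if there are $d_1,d_2>0$ such that every solution satisfies $|X(t)|\le d_1|X(0)|e^{-d_2t^2}$.

This is global exponential stability in the time $\tau$. We verify it with a standard integral criterion of Datko type.

*Lemma 1:* Let $F$ be globally Lipschitz with $F(0)=0$. Suppose that every solution of $X'=F(X)$ satisfies $\int_0^\infty|X|^2d\tau\le K|X(0)|^2$. Then the origin is hyper-exponentially stable.

*Proof:* Let $\Lambda$ be a Lipschitz constant and put $W(\tau)=\int_\tau^\infty|X|^2$. Since $|X|$ decays at rate at most $\Lambda$, we have $|X|^2/(2\Lambda)\le W\le K|X|^2$. Hence $W'\le-W/K$, and $|X|^2\le2\Lambda Ke^{-\tau/K}|X(0)|^2$. ■

### B. Problem Formulation

Consider $N$ agents sharing $m$ resources:

$$
\min\ \sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\quad Bx=\sum_{i=1}^NB_ix_i=b, \tag{1}
$$

where $x_i\in\mathbb R^{n_i}$ and $B_i\in\mathbb R^{m\times n_i}$.

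### C. Assumptions

*Assumption 1:* The matrix $B$ has full row rank.

*Assumption 2:* The communication graph is undirected and connected.

*Assumption 3:* Each $f_i$ is $\mu_i$-strongly convex, with $\mu_i>0$, and has a globally Lipschitz gradient.

These assumptions hold throughout. The *moduli* $\mu_i$ need only be lower bounds on the curvatures, so they may be rounded down.

## III. Algorithm and Main Results

In the time $\tau$, the algorithm of [1] reads

$$
\begin{aligned}
x_i'&=-\nabla f_i(x_i)-aB_i^\top\lambda_i,\\
\lambda_0'&=-\lambda_0-y,\qquad y'=-aNz_o,\\
\epsilon\lambda'&=-(L+A_0)\lambda+A_0(1_N\otimes\lambda_0),\\
\epsilon z'&=-(I+L)z-Lv+\operatorname{col}(B_ix_i-b/N),\\
\epsilon v'&=Lz.
\end{aligned}\tag{2}
$$

Here $a>0$ is the gain called $a_1$ in [1], and agent $o$ maintains $\lambda_0$ and $y$. The vectors $\lambda,z,v$ stack $N$ local variables in $\mathbb R^m$. The matrix $L$ is the graph Laplacian tensored with $I_m$, and $A_0=\operatorname{diag}(a_{i0})\otimes I_m$, where the $a_{i0}\in\{0,1\}$ are not all zero.

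The average of $v$ is conserved and affects nothing else, so we take $X=(x,\lambda_0,y,\lambda,z,Lv)$ as the state. It has a unique equilibrium, whose $x$-component solves (1). Setting $\epsilon=0$ gives the *reduced system*

$$
x_i'=-\nabla f_i(x_i)-aB_i^\top\lambda_0,\qquad
\lambda_0''+\lambda_0'=a(Bx-b), \tag{3}
$$

with state $X=(x,\lambda_0,y)$.

For $0<\theta<1$, define

$$
\Gamma=a^2\Big|\sum_i\frac{B_iB_i^\top}{\mu_i(1+\mu_i)}\Big|,\qquad
\Gamma_\theta=a^2\Big|\sum_i\frac{B_iB_i^\top}{\psi_\theta(\mu_i)}\Big|,
$$

where

$$
\psi_\theta(\mu)=(1-\theta)\mu\big(\sqrt\theta+\sqrt{\theta+\mu}\big)^2 .
$$

We will prove convergence under either of the following conditions.

- **(C1)** $\Gamma<1$, and the moduli take at most two distinct values.
- **(C2)** $\Gamma_\theta<1$ for some $\theta\in(0,1)$.

The inequality $\Gamma<3/4$ implies (C2), because

$$
\psi_{1/4}(\mu)=\tfrac34\mu\Big(\tfrac12+\mu+\sqrt{\tfrac14+\mu}\Big)\ge\tfrac34\mu(1+\mu).
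$$

To summarize the results, let $g_k$ be the largest number such that $\Gamma<g_k$ guarantees global convergence of (3) for every problem with at most $k$ distinct moduli. Theorems 1, 3 and 4 give

$$
\boxed{\,g_1=g_2=1,\qquad \tfrac34\le g_k\le\tfrac89\quad(k\ge3).\,} \tag{4}
$$

## IV. Stability Analysis

We translate the equilibrium to the origin and subtract from each $f_i$ its tangent affine function at the optimum. We may then assume $b=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$.

The letters $C$ and $K$ denote constants that may change from line to line. Neither depends on the solution or on the horizon $T$. In addition, $C$ depends only on $a$, the $B_i$, the $\mu_i$, $\theta$ and the network, whereas $K$ may also depend on $\epsilon$ and the costs.

### A. Stability Analysis of the Reduced System

For $q>p>0$ and $\kappa\in\{0,1\}$, put

$$
Du=pu+qu'+\kappa u'',
$$

$$
E(u)=(q-p)\|u'\|^2+\kappa\|u''\|^2+\tfrac12(q-p+\kappa)|u'(T)|^2 .
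$$

Integration by parts gives

$$
\int_0^T\langle Du,u''+u'\rangle\,d\tau
\ge E(u)+\tfrac p2|u(T)+u'(T)|^2-K\big(|u(0)|^2+|u'(0)|^2\big). \tag{5}
$$

Applied to $\lambda_0$, this measures the dissipation supplied by the multiplier. The next lemma bounds the share of it that one agent can consume.

*Lemma 2:* Let $f$ be $\mu$-strongly convex with Lipschitz gradient, $f(0)=0$ and $\nabla f(0)=0$. Let $x'=-\nabla f(x)+u$ with $u\in C^2$. Choose the parameters in one of two ways.

(i) For any $\nu>0$, take
$$p=2+\mu+\nu,\quad q=(2+\mu)(2+\nu),\quad\kappa=1,\quad c=\mu(1+\mu),\quad\zeta=\mu.$$

(ii) For any $\theta\in(0,1)$, take
$$p=\theta,\quad q=1,\quad\kappa=0,\quad c=\psi_\theta(\mu),\quad\zeta=\mu\big(\theta+\sqrt{\theta^2+\theta\mu}\big).$$

Put $\gamma=(q-p-\kappa)/c>0$ and $R=u'-\mu x'+\zeta x$. Then

$$
\int_0^T\langle Du,x\rangle\,d\tau+\frac{E(u)}c
\ge\frac p2|x(T)|^2+\gamma\|R\|^2-K\big(|x(0)|^2+|u(0)|^2+|u'(0)|^2\big). \tag{6}
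$$

*Proof:* Let $P=\frac12|x'|^2+\mu(\langle u,x\rangle-f(x))$. Strong convexity gives $\langle\nabla f(x),x\rangle-f(x)\ge\frac\mu2|x|^2$, so $P\ge\frac12|x'+\mu x|^2\ge0$. Almost everywhere,

$$
\begin{aligned}
I_1&:=\langle u,x\rangle-\mu|x|^2\ \ge\ (\tfrac12|x|^2)',\\
I_2&:=\langle u',x'\rangle-\mu|x'|^2\ \ge\ (\tfrac12|x'|^2)',\\
I_3&:=\langle u',x'+\mu x\rangle\ \ge\ P'.
\end{aligned}\tag{7}
$$

The first inequality is strong monotonicity of $\nabla f$. The second follows from $u'=x''+(\nabla f(x))'$ and $\langle(\nabla f(x))',x'\rangle\ge\mu|x'|^2$. The third follows from the second and the identity $(\langle u,x\rangle-f(x))'=\langle u',x\rangle+|x'|^2$.

In case (i), $q-p=1+(1+\mu)(1+\nu)$ and $\gamma=(1+\nu)/\mu$. Expanding the squares verifies that

$$
\begin{aligned}
\langle Du,x\rangle+\frac{(q-p)|u'|^2+|u''|^2}{c}
={}&\frac{|u''+u'+cx|^2}{c}+\gamma|R|^2\\
&+pI_1+(1+\nu)I_2+(2+\nu)I_3\\
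&+\Big(\mu(1+\nu)|x|^2-\langle u',x\rangle-\frac{|u'|^2}{c}\Big)'.
\end{aligned}
$$

Integrate, use (7), and add the terminal part of $E(u)/c$, which equals $(1/c+\gamma/2)|u'(T)|^2$. The terms evaluated at $T$ sum to at least

$$
\frac p2|x|^2+\mu(1+\nu)|x|^2-\langle u',x\rangle+\frac{1+\nu}{2\mu}|u'|^2\ \ge\ \frac p2|x|^2 .
$$

The terms evaluated at $0$ have the bound stated in (6), since $\nabla f$ is Lipschitz.

In case (ii), $\gamma(2\zeta+\mu^2)=1$ and $\gamma\zeta^2=\theta\mu$. Therefore

$$
\langle Du,x\rangle+\gamma|u'|^2
=\gamma|R|^2+\theta I_1+\gamma\mu(I_2+I_3)+\gamma\mu\zeta(|x|^2)'.
$$

Integrating and using (7) again gives (6). ■

*Remark 1:* In case (i), $p$ and $q$ are symmetric in $\mu$ and $\nu$. Agents with either modulus therefore satisfy (6) with the same $D$ and $E$, and each keeps its own weight $c$. This is why two moduli cause no loss.

*Theorem 1 (Stability of the reduced system):* Under Assumptions 1 and 3 and either (C1) or (C2), the equilibrium of (3) is hyper-exponentially stable. In particular, this holds for arbitrary moduli if $\Gamma<3/4$.

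*Proof:* We derive an estimate that also applies to (2). Let $e_i=\lambda_i-\lambda_0$ for (2), and $e_i=0$ for (3). Agent $i$ receives the input $u_i=-aB_i^\top(\lambda_0+e_i)$.

Under (C1), apply Lemma 2(i) to each agent, with $\nu$ equal to the other modulus. If there is only one modulus, take $\nu=\mu$. Under (C2), apply Lemma 2(ii). In both cases $D$ and $E$ are common to all agents, and

$$
\sum_iE(aB_i^\top\lambda_0)/c_i\le\bar\Gamma E(\lambda_0),
$$

where $\bar\Gamma<1$ is $\Gamma$ or $\Gamma_\theta$, respectively. Define

$$
\Delta=\int_0^T\Big(\sum_i\langle Du_i,x_i\rangle+\langle D\lambda_0,\lambda_0''+\lambda_0'\rangle\Big)d\tau
+\sum_i\frac{E(u_i)-E(aB_i^\top\lambda_0)}{c_i}.
$$

Summing (6) over the agents and adding (5) for $\lambda_0$, we obtain

$$
(1-\bar\Gamma)E(\lambda_0)+\frac p2|\lambda_0(T)+\lambda_0'(T)|^2+\frac p2|x(T)|^2+\sum_i\gamma_i\|R_i\|^2
\le\Delta+K|X(0)|^2. \tag{8}
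$$

Expanding $\|\zeta_ix_i-\mu_ix_i'\|^2$ gives

$$
\mu_i^2\|x_i'\|^2+\zeta_i^2\|x_i\|^2\le\|R_i-u_i'\|^2+\mu_i\zeta_i|x_i(T)|^2 .
$$

Also, $\|u_i'\|^2\le C(E(\lambda_0)+\|e'\|^2)$ and $|\lambda_0'(T)|^2\le CE(\lambda_0)$. Hence (8) implies

$$
J:=E(\lambda_0)+|\lambda_0(T)|^2+\|x\|^2+\|x'\|^2
\le C\big(|\Delta|+\|e'\|^2\big)+K|X(0)|^2. \tag{9}
$$

For (3), we have $e=0$ and $\Delta=0$, so $J\le K|X(0)|^2$. The primal equations and Assumptions 1 and 3 give

$$
\|\lambda_0\|\le K\big(\|x\|+\|x'\|+\|e\|\big). \tag{10}
$$

Since $y=-\lambda_0-\lambda_0'$, we conclude that $\|X\|^2\le K|X(0)|^2$ for every $T$. Lemma 1 completes the proof. ■

### B. Analysis of the Boundary-Layer System

The fast variables $e$ and $\chi=(z,Lv)$ of (2) satisfy

$$
\epsilon e'=-(L+A_0)e-\epsilon\,1_N\otimes\lambda_0',\qquad
\epsilon\chi'=A\chi+Fx, \tag{11}
$$

with constant matrices $A$ and $F$. By Assumption 2, $L+A_0$ is positive definite.

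The matrix $A$ is Hurwitz on $\mathbb R^{mN}\times\operatorname{range}L$. Indeed, a Laplacian eigenvalue $\sigma>0$ contributes the polynomial $s^2+(1+\sigma)s+\sigma^2$, and the zero eigenvalue contributes $s+1$.

Write $Nz_o=S\chi$. For constant $x$, the steady state has $z_i=Bx/N$ for all $i$, so $-SA^{-1}F=B$. With $G=aSA^{-1}$, it follows that

$$
\lambda_0''+\lambda_0'=aS\chi=aBx+\epsilon G\chi'. \tag{12}
$$

*Lemma 3:* For $0<\epsilon\le1$, the solutions of (2) satisfy

$$
\begin{aligned}
\|\chi\|+\|\chi'\|+|\chi(T)|+\sum_{k=1}^3\|\lambda_0^{(k)}\|&\le C\sqrt J+K|X(0)|,\\
\|e\|+\|e'\|+\|e''\|+|e'(T)|&\le C\epsilon\sqrt J+K|X(0)|.
\end{aligned}
$$

*Proof:* If $\epsilon w'=\tilde Aw+g$ with $\tilde A$ Hurwitz, then $\|w\|\le C\|g\|+K|w(0)|$. This follows from Young's inequality, because the $L^1$ norm of $\epsilon^{-1}\exp(\tilde A\tau/\epsilon)$ does not depend on $\epsilon$.

Apply this to the second equation of (11) and its derivative to bound $\|\chi\|$ and $\|\chi'\|$. The definition of $J$ bounds $\|\lambda_0'\|$. The first equality in (12) and its derivative then bound $\|\lambda_0''\|$ and $\|\lambda_0'''\|$.

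Next apply the same estimate to the first equation of (11) and its first two derivatives. Their inputs carry a factor $\epsilon$. All initial values that occur are bounded by $K|X(0)|$. The terminal bounds follow from $|w(T)|^2\le|w(0)|^2+\|w\|^2+\|w'\|^2$. ■

### C. Stability of the Whole System

*Theorem 2 (Stability of the distributed algorithm):* Fix $a$, the $B_i$, the $\mu_i$ and the network so that Assumptions 1 and 2 and either (C1) or (C2) hold. There is $\epsilon^*>0$ such that (2) is hyper-exponentially stable for every $\epsilon\in(0,\epsilon^*)$ and all costs satisfying Assumption 3.

*Proof:* By (12),

$$
\Delta=\epsilon\int_0^T\langle D\lambda_0,G\chi'\rangle\,d\tau
-a\sum_i\int_0^T\langle De_i,B_ix_i\rangle\,d\tau
+\sum_i\frac{E(u_i)-E(aB_i^\top\lambda_0)}{c_i}.
$$

In the first integral, integrate the term $p\langle\lambda_0,G\chi'\rangle$ by parts. This leaves boundary values and $\int\langle\lambda_0',G\chi\rangle$, so no bound on $\|\lambda_0\|$ is needed. Since $E$ is a nonnegative quadratic form, the last sum is at most $C(\sqrt{E(\lambda_0)E(e)}+E(e))$ in absolute value.

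Lemma 3 now gives

$$
|\Delta|+\|e'\|^2\le\big(C\epsilon\sqrt J+K|X(0)|\big)\big(C\sqrt J+K|X(0)|\big)\le C\epsilon J+K|X(0)|^2 .
$$

Substitution into (9) yields $J\le C\epsilon J+K|X(0)|^2$. Take $\epsilon^*=\min\{1,1/(2C)\}$, which does not depend on the costs. For $\epsilon<\epsilon^*$ we obtain $J\le K|X(0)|^2$. Lemma 3 and (10) then give $\|X\|^2\le K|X(0)|^2$, and Lemma 1 applies. ■

### D. Quadratic Costs

For quadratic costs, the number of distinct moduli does not matter.

*Theorem 3:* Let Assumption 1 hold and let $\Gamma<1$. Then the matrix of (3) is Hurwitz for all quadratic costs with Hessians $H_i\succeq\mu_iI$. For every list of moduli, the constant 1 is the largest with this property.

*Proof:* By Theorem 1, the matrix is Hurwitz for small $a>0$. By continuity in $a$, it suffices to exclude eigenvalues $s=\mathrm j\omega$ when $\Gamma<1$.

An associated eigenvector has $x_i=-a(sI+H_i)^{-1}B_i^\top\lambda_0$ and $\lambda_0\ne0$. Normalize $|\lambda_0|=1$. Taking the inner product of the dual equation with $\lambda_0$ and diagonalizing the $H_i$ gives

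$$
s(s+1)+\sum_k\frac{c_k}{s+h_k}=0,\qquad \sum_k\frac{c_k}{h_k(1+h_k)}\le\Gamma .
$$

Here the $h_k$ are the eigenvalues of the Hessians, and the $c_k\ge0$ are not all zero. Thus $\omega\ne0$. With $\pi_k=c_k/(h_k^2+\omega^2)$, the imaginary and real parts read

$$
\sum_k\pi_k=1,\qquad\sum_k\pi_kh_k=\omega^2. \tag{13}
$$

Consequently,

$$
\Gamma\ge\sum_k\pi_k\frac{h_k^2+\omega^2}{h_k^2+h_k}
=1+\sum_k\pi_k(\omega^2-h_k)\Big(\frac1{h_k^2+h_k}-\frac1{\omega^4+\omega^2}\Big)\ge1,
$$

which is a contradiction.

For sharpness, take scalar agents with $f_i=\mu_ix_i^2/2$ and $B=\operatorname{diag}(\beta_1,\dots,\beta_N)$. The characteristic polynomial is the product of the cubics $s^3+(1+\mu_i)s^2+\mu_is+a^2\beta_i^2$. By the Routh–Hurwitz test, they are all Hurwitz exactly when $\Gamma<1$. ■

### E. Oscillations With Three Moduli

Take $a=1$ and $b=0$. Let $\mathcal K$ be a finite set of positive integers. Identify the resource space with $\mathbb C^{\mathcal K}$, equipped with its real inner product, so that $m=2|\mathcal K|$.

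A *unit* with parameters $c_k,h_k>0$ has a decision in $\mathbb C$ and a quadratic cost with Hessian $h_kI$. It contributes $\sqrt{c_k}$ times its decision to the $k$th resource plane. We use one unit for each $k\in\mathcal K$, and an agent may own several units.

For $\omega>0$ and weights $\rho_k>0$, put $\omega_k=k\omega$ and

$$
\xi_k=\omega_k^2-\mathrm j\omega_k-\frac{c_k}{h_k+\mathrm j\omega_k}, \tag{14}
$$

$$
Q(\varphi)=\sum_{k\in\mathcal K}\rho_k\big[\operatorname{Re}\xi_k\,(1-\cos k\varphi)-\operatorname{Im}\xi_k\,\sin k\varphi\big].
$$

The number $\xi_k$ is the additional response needed to sustain the frequency $\omega_k$. The next lemma supplies all these responses through one agent that contributes almost nothing to $\Gamma$.

*Lemma 4:* Suppose that $Q(\varphi)>0$ for $0<|\varphi|\le\pi$. After an arbitrarily small change of the $c_k$ and $h_k$, one can add an agent so that (3) has a periodic solution with nonconstant $x$. This agent has $B_*=\sqrt{c_*}I_m$ and a $C^\infty$ cost satisfying Assumption 3, with $c_*/(\mu_*+\mu_*^2)$ arbitrarily small.

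The same holds for (2), on any network satisfying Assumption 2, for every sufficiently small $\epsilon$. In that case the changed parameters depend on $\epsilon$.

*Proof:* Let $\mathcal R_\tau=\operatorname{diag}(e^{\mathrm j\omega_k\tau})$, and define

$$
U(\tau)=\mathcal R_\tau(\sqrt{\rho_k})_k,\qquad
Y(\tau)=\mathcal R_\tau(\xi_k\sqrt{\rho_k})_k,\qquad
g(w)=\max_\tau\langle U(\tau),w\rangle .
$$

The function $g$ is convex, Lipschitz and invariant under every $\mathcal R_\tau$. Since $\langle U(0)-U(\tau),Y(0)\rangle=Q(\omega\tau)$, the only maximizing vector at $w=Y(0)$ is $U(0)$. Hence $g$ is differentiable there, with gradient $U(0)$.

Convolve $g$ with a smooth radial probability density supported in the ball of radius $\delta$, and add $\delta|w|^2/2$. The resulting function $\Phi$ is $C^\infty$, $\delta$-strongly convex and invariant, and has a bounded Hessian. Upper semicontinuity of $\partial g$ gives $\nabla\Phi(Y(0))\to U(0)$ as $\delta\to0$.

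Set $c_*=\delta^{-3}$ and $f_*(x)=\Phi(\sqrt{c_*}\,x)$. We may take $\mu_*=\delta^{-2}$, so that $c_*/(\mu_*+\mu_*^2)\le\delta$. Define

$$
\hat U=\nabla\Phi(Y)+Y'/c_* .
$$

Then $x_*=Y/\sqrt{c_*}$ solves the primal equation of the new agent with multiplier $-\hat U$. Invariance gives $\hat U(\tau)=\mathcal R_\tau\hat U(0)$. Thus $\hat\xi_k=Y_k/\hat U_k$ is constant in time, and it tends to $\xi_k$ as $\delta\to0$.

The map $(c,h)\mapsto(h+\mathrm j\omega_k)/c$ is a homeomorphism from $(0,\infty)^2$ onto the open first quadrant. For small $\delta$, we can therefore choose $\hat c_k,\hat h_k$ close to $c_k,h_k$ with

$$
\frac{\hat c_k}{\hat h_k+\mathrm j\omega_k}=\omega_k^2-\mathrm j\omega_k-\hat\xi_k. \tag{15}
$$

With $\lambda_0=-\hat U$, unit $k$ has the periodic response $\sqrt{\hat c_k}\,\hat U_k/(\hat h_k+\mathrm j\omega_k)$. By (15),

$$
(Bx)_k=(\omega_k^2-\mathrm j\omega_k)\hat U_k=(\lambda_0''+\lambda_0')_k .
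$$

So (3) holds. The solution is nonconstant because $Q\not\equiv0$ implies $Y\ne0$.

For (2), the periodic responses of the fast equations in plane $k$ have the form

$$
(\lambda_i)_k=\alpha_{ik}(\lambda_0)_k,\qquad (Nz_o)_k=\sum_i\beta_{ik}(B_ix_i)_k .
$$

By (11) and (12), the complex numbers $\alpha_{ik}$ and $\beta_{ik}$ tend to 1 as $\epsilon\to0$. Take $(\lambda_0)_k=-\hat U_k/\alpha_{*k}$. If agent $i$ owns unit $k$, the dual equation holds provided that

$$
\alpha_{ik}\beta_{ik}\frac{\hat c_k}{\hat h_k+\mathrm j\omega_k}
=\omega_k^2-\mathrm j\omega_k-\alpha_{*k}\beta_{*k}\hat\xi_k .
$$

This is a small perturbation of (15) and is solved in the same way. ■

*Theorem 4 (Failure of the quadratic criterion):* In each of the following cases, there is a problem with $C^\infty$ costs, satisfying Assumptions 1 and 3, for which (3) has a periodic solution with nonconstant $x$.

(a) $N=3$, $m$ is a sufficiently large fixed number, and $\Gamma$ is arbitrarily close to $8/9$.

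(b) $N=4$, $m=6$ and $\Gamma<1$.

Only one cost is nonquadratic, and the Jacobian of (3) is Hurwitz at every point. On any connected undirected graph on these agents and for each sufficiently small $\epsilon$, there is also a problem of each type for which (2) has such a periodic solution.

*Proof:* The assertion about Jacobians follows from Theorem 3. It remains to supply data for Lemma 4.

(a) Let $M$ be a large even integer and take

$$
\omega=\tfrac13,\qquad\mathcal K=\{1\}\cup\{M+1,\dots,2M\},
$$

$$
h_1=\tfrac16,\qquad h_k=M^{3/2}\ \ (k>M),\qquad c_k=\tfrac89h_k(1+h_k).
$$

The first agent owns unit 1, and the second owns all the others. These two agents give $\Gamma=8/9$, and the modification in Lemma 4 changes $\Gamma$ arbitrarily little.

From (14), $\xi_1=(-13+11\mathrm j)/135$. As $M\to\infty$, uniformly for $M<k\le2M$,

$$
\operatorname{Re}\xi_k=(1+o(1))\frac{k^2}9,\qquad \operatorname{Im}\xi_k=-(1+o(1))\frac k{27}.
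$$

Take $\rho_1=135$. For $k>M$, put $\rho_k=A_M/(M\operatorname{Re}\xi_k)$ and $r_k=-\rho_k\operatorname{Im}\xi_k>0$, where $A_M$ is chosen so that $\sum_{k>M}kr_k=11$. Then $A_M\to33$, and

$$
Q(\varphi)=A_MS_M(\varphi)-13(1-\cos\varphi)+\sum_{k>M}r_k(\sin k\varphi-k\sin\varphi),
$$

where $S_M(\varphi)=M^{-1}\sum_{k=M+1}^{2M}(1-\cos k\varphi)$.

Summing the geometric series gives $|1-S_M(\varphi)|\le\pi/(M|\varphi|)$ for $0<|\varphi|\le\pi$. Also, $\sum r_k\le11/M$. On $1/20\le|\varphi|\le\pi$, the function $Q$ therefore converges uniformly to

$$
20+13\cos\varphi-11\sin\varphi\ \ge\ 20-\sqrt{290}\ >\ 0 .
$$

To treat small $\varphi$, let $w=\min\{1,M^2\varphi^2\}$. We have $S_M\ge w/14$, by three cases.

- If $|\varphi|\le\pi/(2M)$, use $1-\cos k\varphi\ge2k^2\varphi^2/\pi^2$.
- If $\pi/(2M)\le|\varphi|\le2\pi/M$, pair $k$ with $k+M/2$. This gives $|1-S_M|\le|\cos(M\varphi/4)|\le\cos(\pi/8)<13/14$.
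- If $2\pi/M\le|\varphi|\le\pi$, the geometric series bound gives $S_M\ge1/2$.

Furthermore, for $k\le2M$,

$$
|\sin k\varphi-k\sin\varphi|\le k|\varphi|\min\{2,k^2\varphi^2/6\}\le2k|\varphi|w .
$$

For $0<|\varphi|\le1/20$ and $M\ge20$, we have $\varphi^2\le w/400$. Hence

$$
Q(\varphi)\ge w\Big(\frac{A_M}{14}-\frac{13}{800}-\frac{22}{20}\Big),
$$

which is positive for large $M$. Lemma 4 now applies.

(b) Let $\mathcal K=\{1,2,3\}$ and $\rho_k=1$, with one agent per unit. Put

$$
(p_1,p_2,p_3)=(-1,2,2),\qquad r_k=\frac{p_k}{k^3}+\frac5{54k},\qquad
\xi_k=\eta\Big(p_k-\frac{\mathrm jr_k}{\omega^3}\Big),
$$

where $\eta>0$. Then $\sum kr_k=0$, so $\sum r_k\sin k\varphi=O(|\varphi|^3)$. With $w=1+2\cos\varphi$,

$$
Q(\varphi)/\eta=(1-\cos\varphi)(1+2w+2w^2)+\omega^{-3}\sum_kr_k\sin k\varphi .
$$

Since $1+2w+2w^2\ge1/2$, this is positive on $0<|\varphi|\le\pi$ for large $\omega$.

Writing $d_k=\eta r_k/(k\omega^4)$, the solution of (14) is

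$$
h_k=\frac{\omega_k^2-\eta p_k}{1-d_k},\qquad c_k=(1-d_k)(h_k^2+\omega_k^2).
$$

At $\eta=0$, the ratio $c_k/(h_k+h_k^2)$ equals 1, and its derivative in $\eta$ is

$$
\frac{p_k-k(k^2+2\omega^{-2})r_k}{\omega_k^4+\omega_k^2}.
$$

The numerator tends to $-5k^2/54$ as $\omega\to\infty$. Fix a large $\omega$ and then a small $\eta>0$. All three ratios are then below 1, and Lemma 4 gives an example with $\Gamma<1$. ■

*Remark 2:* Each agent in (a) has a separate role. The soft agent feeds energy into a slow oscillation. The intermediate agent cancels most of the damping on a band of fast frequencies. The stiff nonquadratic agent transfers energy from the slow oscillation to that band. We do not claim that the resulting orbit is attracting.

## V. Application to the Smart Grid

The dispatch example of [1] has ten generators and $B_i=1$. The moduli of their costs are

$$
0.0128,\ 0.0196,\ 0.0152,\ 0.025,\ 0.0256,\ 0.0416,\ 0.0134,\ 0.033,\ 0.0092,\ 0.112 .
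$$

Since $\psi_{1/2}(\mu)\ge\mu$ and $\sum_i1/\mu_i<521$, condition (C2) holds for every $a\le0.0438$. The simulation in [1] uses $a=0.01$.

The guarantee covers every set of costs satisfying Assumption 3 with these moduli. For example, capacity limits may be imposed through arbitrarily steep convex penalties with Lipschitz gradients. By Theorem 2, neither $a$ nor $\epsilon^*$ has to be reduced as the penalties become steeper.

There is limited room to improve this bound. Solving (13) numerically for the original quadratic costs, with $c_k=a^2$ and $h_k=\mu_k$, gives imaginary eigenvalues of (3) at $\omega^2\approx0.0281$ and $a\approx0.054$.

## VI. Conclusions

For the reduced inertial dynamics of [1] with smooth strongly convex costs, the quadratic criterion $\Gamma<1$ guarantees global convergence when there are at most two distinct moduli. With three moduli it can admit periodic orbits, while $\Gamma<3/4$ is always sufficient. These conclusions extend to the distributed algorithm when consensus is sufficiently fast.

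We have not determined the exact constants $g_k$ in (4) for $k\ge3$. Our counterexamples use at least six resources, so we also leave open whether $\Gamma<1$ suffices for a single resource with arbitrary moduli.

## References

[1] W.-T. Lin, Y.-W. Wang, C. Li, and X. Yu, "Distributed resource allocation via accelerated saddle point dynamics," *IEEE/CAA J. Autom. Sinica*, vol. 8, no. 9, 2021.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, 2019.

[3] J. W. Simpson-Porco, "Equilibrium-independent dissipativity with quadratic supply rates," arXiv:1709.06986.

[4] S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," arXiv:1811.08640.

[5] V. Centorrino, R. Hoteit, E. C. Balta, and J. Lygeros, "A unified control-theoretic framework for saddle-point dynamics in constrained optimization," arXiv:2604.09252.

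[6] Z. Wang and J. Peypouquet, "Inertial primal dual dynamics with Hessian-driven damping for saddle point problems," arXiv:2607.26235.

[7] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348.

[8] N. E. Barabanov, "On the Kalman problem," *Siberian Math. J.*, vol. 29, 1988.

[9] J. Zhang, H. Tugal, J. Carrasco, and W. P. Heath, "Absolute stability of systems with integrator and/or time delay via off-axis circle criterion," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[10] N. V. Kuznetsov, O. A. Kuznetsova, D. V. Koznov, R. N. Mokaev, and B. Andrievsky, "Counterexamples to the Kalman conjectures," *IFAC-PapersOnLine*, vol. 51, no. 33, pp. 138–143, 2018.

[11] A. G. Dewey, "On the stability of feedback systems with one differentiable nonlinear element," ERL Tech. Memo. M-133, Univ. California, Berkeley, 1965.

[12] I. Lestas and G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," *IEEE Trans. Autom. Control*, vol. 51, no. 10, 2006.

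[13] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291.

[14] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912.
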